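# A Sharp Depth Scaling Law for Normalized Residual Networks of Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Test loss is observed to fall as a power of depth, but existing analyses of residual networks usually assume the exponent or bound it from one side. We determine it for post-normalized residual networks with activation $\max(t,0)^k$ and bounded total weight norm. The benchmark is a *deepest model*: a limit of arbitrarily deep stacks of near-identity blocks. First, when the inputs have a bounded density, every deepest model can be compressed into $L$ blocks with squared error $\widetilde O(L^{-(2k+2)})$. This improves the Euler rate $L^{-2}$ and needs no regularity of the weights across layers. Second, there is one deepest model on which every depth-$L$ network of bounded norm on the same residual stream has squared error $\widetilde\Omega(L^{-(2k+2)})$, however wide its blocks and however it is trained. The worst-case depth exponent is therefore exactly $4$ for ReLU and exactly $6$ for squared ReLU. Empirical risk minimization attains this rate in test risk with polynomially growing width and data.

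## 1 Introduction

The test loss of large networks follows power laws in model size [10], and recent measurements separate out a power law in depth [11]. A theory of this effect has to say how fast the error attributable to depth decays, and whether wider blocks could remove that error instead.

Cheng et al. [4] approach the problem by inserting blocks into a normalized residual network. They show that test risk drops when a first-order gain outweighs a generalization cost, and they call a model *deepest* when no such gain remains. Their power law $O(L^{-1/\beta})$ rests on a postulated relation between gradients and excess risk. Both $\beta$ and the coupling between depth and width are left free, and there is no lower bound.

This paper studies the best risk available at each depth. We fix a weight budget, let the target be any endpoint of unlimited depth expansion within that budget, and ask how close $L$ blocks of arbitrary width can come. The argument follows the chain

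$$
\text{depth compression}\;\longrightarrow\;\text{matching obstruction}\;\longrightarrow\;\text{test-risk transfer}.
$$

There are three contributions. First, we compress any such target to $L$ blocks with squared error $\widetilde O(L^{-(2k+2)})$. The main tool merges any number of smoothed normalized layers, of small total norm, exactly into one layer. Second, we construct a single target on which this exponent cannot be improved at any block width. Third, we obtain a joint law in depth, width and data, in which the block width that balances depth $L$ is $L^{2k+1}$. No descent condition or gradient–risk coupling is assumed.

## 2 Related Work

Z. Liu et al. [12] show that the insertion condition of [4] is also necessary for first-order improvement. E, Ma and Wu [6] approximate flows by residual networks of fixed block width at essentially the Monte Carlo rate. For trained networks with smooth activations, the distance to the infinite-depth limit is of order $1/L+1/\sqrt{mL}$ at block width $m$ and fixed stream dimension [3, 5, 8]. Y. Liu et al. [11] give heuristic and experimental arguments for loss exponents between $1$ and $3$.

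Depth separations such as [7, 17, 18] restrict the width of the shallower network. The results of [15, 16] allow unlimited width under a norm bound and separate two layers from three; see [14] for deeper norm-bounded classes. To our knowledge, no earlier result gives matching rates in depth at unlimited width. Appendix A summarizes the comparison.

Several of our tools are classical. Maurey's sampling argument and Fourier bounds on network norms are used as in Barron [1]. Treating a main part exactly and sampling only the remainder appears in Makovoz [13] and in randomized ODE solvers [9]. Lemma 3 uses Radon inversion, brought to ReLU norms in [15], together with a Beurling algebra. Lemma 5 uses the adaptive partitions of Birman and Solomjak [2].

## 3 Notation and Assumptions

Fix integers $N\ge3$ and $k\ge1$, and let $\sigma(t)=\max(t,0)^k$. The residual stream lives on the unit sphere $\mathbb S\subset\mathbb R^N$, with uniform measure $\mu_0$. Up to scale, RMSNorm is $\mathcal N(a)=a/|a|$. A block and its branch are

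$$
T(z)=\mathcal N(z+h(z)),\qquad h(z)=\sum_{j=1}^m v_j\,\sigma(w_j\cdot z+b_j).
$$

The *budget* of the branch is $s(h)=\sum_j|v_j|(|w_j|+|b_j|)^k$. For ReLU it agrees, within a factor $\sqrt2$, with the weight-decay penalty minimized over rescalings of the neurons. By homogeneity we take $|w_j|+|b_j|=1$ and call $|v_j|$ the *mass* of the neuron. On $\mathbb S$, the branch is bounded by $s(h)$ and is $ks(h)$-Lipschitz. We write $s_l=s(h_l)$, and $z_l$ for the state after $l$ blocks.

**Assumption 1 (norm control).** Networks belong to $\mathcal H(L,P,S)$. This class consists of stacks with at most $L$ blocks, at most $P$ neurons in total, $\sum_l s_l\le S$, and $|z+h_l(z)|>1/2$ on $\mathbb S$. The unlimited-width class is $\mathcal H(L,S)=\bigcup_P\mathcal H(L,P,S)$.

The last inequality is the non-degeneracy requirement of [4]. The bound on the total budget keeps the Lipschitz constant bounded as depth grows.

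**Assumption 2 (deepest-model target).** The input $z\in\mathbb S$ has law $\mu$. The label $Y\in\mathbb R^N$ satisfies $|Y|\le2$, and $f^*(z)=\mathbb E[Y\mid z]$ belongs to $\mathcal H_\infty(S)$. Here $\mathcal H_\infty(S)$ is the uniform closure of the stacks of any depth and width with $\sum_l s_l\le S$ and every $s_l\le 1/(10k)$.

The input may be the representation produced by a fixed lower network. For $R(f)=\mathbb E|f(z)-Y|^2$ and $R^*=R(f^*)$, the excess risk is $R(f)-R^*=\|f-f^*\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. No insertion can improve $f^*$, so it is deepest in the sense of [4].

**Assumption 3 (bounded density).** $\mu\le D\mu_0$ for some $D<\infty$.

## 4 Main Results

**Theorem 1 (Depth compression).** *Let $f^*\in\mathcal H_\infty(S)$ and $P\ge L\ge2$. Under Assumption 3, some $f\in\mathcal H(L,P,C_kS)$ satisfies*

$$
\|f-f^*\|_\mu^2\le C'\,\frac{(\log L)^{4k+2}}{L^{2k+2}}+\frac CP .
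$$

*For arbitrary $\mu$, the same holds with first term $C(\log L)^{4k}L^{-(2k+1)}$. The constant $C_k$ depends only on $k$, $C$ only on $(k,S)$, and $C'$ only on $(k,S,N,D)$.*

In particular, the distribution-free bound does not depend on the dimension.

**Theorem 2 (Matching lower bound at unlimited width).** *For every $S>0$ there is $f^*\in\mathcal H_\infty(S)$ with the following property. For every $S'<\infty$ there is $c>0$ such that, for all $L\ge2$ and all $f\in\mathcal H(L,S')$,*

$$
\|f-f^*\|_{\mu_0}\ge\|f-f^*\|_{L^1(\mu_0)}\ge \frac{c}{L^{k+1}(\log L)^{\gamma}},\qquad \gamma=(k+1)(4k+26)+2 .
$$

*If $k\ge2$, this also holds for stacks on a stream of any fixed dimension $N'\ge N$, with zero-padded input and a linear readout of norm at most $S'$. The constant $c$ then depends on $N'$.*

**Theorem 3 (Test risk).** *Under Assumptions 2 and 3, let $P\ge L\ge2$. Let $\hat f$ minimize the training loss on $M$ i.i.d. examples over $\mathcal H(L,P,C_kS)$, up to $1/M$. Its loss on an independent test set satisfies*

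$$
\mathbb E\,\mathcal L_{\rm test}(\hat f)-R^*\le C'\,\frac{(\log L)^{4k+2}}{L^{2k+2}}+\frac CP+C\,\frac{NP\log(PM)}{M}.
$$

**Corollary 1 (Exact depth exponent).** *For the target of Theorem 2, $\mu=\mu_0$, and every fixed $S'\ge C_kS$,*

$$
\inf_{f\in\mathcal H(L,S')}R(f)-R^*=L^{-(2k+2)+o(1)} .
$$

*The estimator of Theorem 3 attains this rate with $P=L^{2k+2}$ and $M=L^{4k+4}$. For the $k=1$ target and $S'\ge2C_1S$, the displayed identity also holds for networks with softplus, GELU or SiLU activation, when a neuron is charged $|v|(1+|w|+|b|)$.*

## 5 Proof Roadmap

**Smoothed layers merge exactly.** Remove the frequencies of $\sigma$ above $1/\eta$. Any run of the resulting blocks with total budget at most $c\eta/\log^2(1/\eta)$ equals a single block of comparable budget (Appendix C). Depth $L$ therefore handles everything down to a scale $\eta\approx1/L$.

**The remainder can be sampled.** The removed part of a neuron has height $\eta^k$ and affects a fraction $\eta$ of the inputs. Restoring it at about $L$ randomly chosen layers leaves squared error $\eta^{2k}\cdot\eta\cdot L^{-1}\approx L^{-(2k+2)}$ (Appendix D).

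**A deep network can place many independently bent features.** The hard target bends the stream, writes a thin bump, and undoes the bend. It does this $n$ times. On a family of parallel curves, the positions of the bumps are independent and random (Appendix E).

**A shallower network cannot record their positions.** To reproduce a bump, neurons of sufficient total mass must switch inside it. A sample of about $n$ neurons therefore locates half of the bumps, whatever the width. The weights of these neurons are shared by all the curves. When $L\ll n$, the hidden states on each curve can be described in $o(n)$ bits. Together these carry too little information to locate the random bumps (Appendix F).

## 6 Roles of Depth, Width, and Data

**Depth.** The exponent is set by the smoothness of the activation and is the same for every $N\ge3$. Theorem 2 applies to every training or insertion procedure that keeps the budget bounded. On its target, a law $O(L^{-1/\beta})$ as in [4] forces $\beta\ge1/(2k+2)$, and the exponential regime considered there is impossible.

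**Width.** With average block width $m=P/L$, Theorem 1 reads $L^{-(2k+2)}+1/(mL)$ up to logarithms. At fixed $m$ the second term dominates, and it has the inverse-depth form reported in [11]. Its exponent cannot be improved uniformly in $N$.

**Proposition 1.** *For all $S,S'>0$ there is $c>0$ such that, for each $P\ge2$, some $f^*\in\mathcal H_\infty(S)$ satisfies*

$$
\|f-f^*\|_{\mu_0}^2\ge c\,(P\log P)^{-1-\frac{2k+2}{N-1}}\qquad\text{for all }L\text{ and all }f\in\mathcal H(L,P,S').
$$

**Data.** Taking $P\approx\sqrt{M/N}$ in Theorem 3 balances the last two terms. At fixed $N$, depth about $M^{1/(4k+4)}$ then suffices for excess risk $\widetilde O(M^{-1/2})$. By Theorem 2, that depth is also necessary, up to logarithms.

**Depth–width coupling.** Width $m=L^{2k+1}$, which is $L^3$ for ReLU, reaches the depth-limited error. In the worst case, more width gains at most logarithmic factors. By Proposition 1, the exponent of the necessary width tends to $2k+1$ as $N\to\infty$.

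## 7 Discussion and Conclusion

Under a fixed weight budget, the worst-case risk gap between depth $L$ and a deepest model is $L^{-(2k+2)}$ up to logarithms, and wider blocks do not close it.

The result is asymptotic, the logarithmic factors are not optimized, and the constants can grow exponentially with the budget. Particular targets may be easier. Theorem 3 concerns an empirical minimizer and does not show that gradient descent finds one.

Two questions remain open. For $k=1$, our lower bound does not cover competitors with a larger stream dimension. Without a density assumption, we only place the worst-case exponent between $2k+1$ and $2k+2$.

## A Comparison with Earlier Work

| Work | Quantity studied | Dependence on depth | Lower bound for all weights and widths |
|---|---|---|---|
| [4] | Risk after insertions | $L^{-1/\beta}$, with $\beta$ assumed | None |
| [6] | Approximation of flows at fixed width | Squared error about $L^{-1}$ | None |
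| [3, 5, 8] | Distance of a trained network to its limit | Squared error $L^{-2}$ | None |
| [15, 16] | Norm cost at unlimited width | Two versus three layers | For two layers |
| This paper | Best risk at depth $L$ | $L^{-(2k+2)}$ | Matching exponent |

The works [3, 5, 8] track a specific training algorithm, which we do not.

## B Stability of Normalized Stacks

Modify $\mathcal N$ on $\{|a|<1/4\}$ to a smooth map of the form $a\,\phi(|a|^2)$. Each of its derivatives is then bounded in operator norm, independently of $N$. Put

$$
\Gamma(z,a)=\mathcal N(z+a)-\mathcal N(z)=\int_0^1D\mathcal N(z+\theta a)\,a\,d\theta .
$$

On $\mathbb S$, a block is $z\mapsto z+\Gamma(z,h(z))$, and

$$
|\Gamma(z,a)-\Gamma(z',a')|\le C\big(|a-a'|+|a|\,|z-z'|\big).\tag{1}
$$

Hence a stack of budget $S$ is $e^{CkS}$-Lipschitz.

**Lemma 1.** *Let $z_l=z_{l-1}+\Gamma(z_{l-1},h_l(z_{l-1}))$, and define $\tilde z_l$ likewise from $\tilde h_l$, with $\tilde z_0=z_0$. Suppose that, on a set containing both trajectories, $\tilde h_l$ is bounded by $\lambda_l$ and $\lambda_l$-Lipschitz, with $\sum\lambda_l\le\Lambda$. Then*

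$$
|\tilde z_L-z_L|\le e^{C\Lambda}\max_j\Big|\sum_{l\le j}e_l\Big|,\qquad e_l=\Gamma(z_{l-1},\tilde h_l(z_{l-1}))-\Gamma(z_{l-1},h_l(z_{l-1})).
$$

*Proof.* By (1), $|\tilde z_j-z_j|\le|\sum_{l\le j}e_l|+C\sum_{l\le j}\lambda_l|\tilde z_{l-1}-z_{l-1}|$. Apply the discrete Grönwall inequality. ∎

**Lemma 2.** *Let the $h_l$ be deterministic with $\sum_l\sup|h_l|\le\Lambda$, and let the $\tilde h_l$ be independent with $\mathbb E\tilde h_l=h_l$. Suppose the hypothesis of Lemma 1 holds for all inputs on an event $\Omega$ of probability at least $1/2$. Then some outcome in $\Omega$ satisfies*

$$
\|\tilde z_L-z_L\|_\mu^2\le C(\Lambda)\sum_l\mathbb E\|\xi_l\|_\mu^2,\qquad \xi_l=(\tilde h_l-h_l)\circ z_{l-1}.
$$

*Proof.* Fix an input. We have $e_l=D\mathcal N(z_{l-1}+h_l(z_{l-1}))\,\xi_l+O(|\xi_l|^2)$. The linear terms are independent and centered. By Doob's inequality, their maximal partial sum has second moment at most $C\sum\mathbb E|\xi_l|^2$. On $\Omega$ we also have $(\sum|\xi_l|^2)^2\le4\Lambda^2\sum|\xi_l|^2$. Lemma 1 then gives

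$$
\mathbb E\big[\mathbf 1_\Omega|\tilde z_L-z_L|^2\big]\le C(\Lambda)\sum_l\mathbb E|\xi_l|^2 .
$$

Integrate over the input. ∎

We also record a bound on the measure of bands. If $|w|+|b|=1$, then

$$
\mu_0\{|w\cdot z+b|\le t\}\le C_N\,t\qquad(t>0).\tag{2}
$$

For $|w|\ge1/4$ this holds because a coordinate of $z$ has bounded density when $N\ge3$. For $|w|<1/4$ it holds because $|w\cdot z+b|>1/2$ everywhere.

## C Exact Merging of Smoothed Blocks

Constants in this appendix depend only on $k$. We write $\langle\xi\rangle=1+|\xi|$ and $F(t)=\int\hat F(\tau)e^{\mathrm i\tau t}d\tau$. The letter $u$ denotes a function $w\cdot z+b$ with $|w|+|b|=1$.

**The block norm.** For a scalar or vector function $g$ on $\mathbb S$, let $\|g\|_{\mathcal B}$ be the least total variation of a measure $\nu$ on $\{|w|+|b|=1\}$ such that $g(z)=\int\sigma(w\cdot z+b)\,d\nu$. Complex measures are allowed; for real $g$ one can take real parts. By weak compactness of measures, the triangle inequality extends to series and integrals.

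For a unit vector $e$, Taylor's formula gives

$$
\|G(e\cdot z)\|_{\mathcal B}\le C\Big(\sum_{j\le k}|G^{(j)}(-1)|+\int_{-1}^1|G^{(k+1)}|\Big).\tag{3}
$$

Indeed, the integral remainder is a mixture of shifts of $\sigma$, and $\sigma(t+1),\dots,\sigma(t+k+1)$ span the polynomials of degree at most $k$ on $[-1,1]$. Consequently, for all $p,\xi\in\mathbb R^N$ and $t_0\in\mathbb R$,

$$
\|F(p\cdot z+t_0)\|_{\mathcal B}\le C\langle p\rangle^k\|F\|_{W^{k+1,1}(\mathbb R)},\qquad \|e^{\mathrm i\xi\cdot z}\|_{\mathcal B}\le C\langle\xi\rangle^{k+1}.\tag{4}
$$

**Smoothing.** Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $0<\eta\le1/4$, put

$$
\ell=\log(1/\eta),\qquad \sigma_0=\chi\sigma,\qquad \hat\sigma_\eta(\tau)=\chi(\eta\tau)\hat\sigma_0(\tau).
$$

The derivatives of $t^j\sigma_0$ up to order $k+j+1$ are finite measures. Hence

$$
|\hat\sigma_0^{(j)}(\tau)|+|\hat\sigma_\eta^{(j)}(\tau)|\le C\langle\tau\rangle^{-k-1-j}\qquad(j=0,1,2).\tag{5}
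$$

It follows that

$$
\|\sigma_\eta(u)\|_{\mathcal B}\le C,\qquad |\sigma(t)-\sigma_\eta(t)|\le\frac{C\eta^k}{1+|t|/\eta}\quad(|t|\le1).\tag{6}
$$

The first bound follows from (4), since $\sigma_\eta$ is the convolution of $\sigma_0$ with a kernel of bounded $L^1$ norm. For the second, $\hat\sigma_0-\hat\sigma_\eta$ is supported in $|\tau|\ge1/\eta$. By (5), its $L^1$ norm is $O(\eta^k)$ and that of its derivative is $O(\eta^{k+1})$.

**An auxiliary algebra.** The weight

$$
\omega(\xi)=\langle\xi\rangle(1+\eta^{1/k}|\xi|)^k\asymp\langle\xi\rangle+\eta\langle\xi\rangle^{k+1}
$$

is submultiplicative. Let $\|g\|_{\mathcal A}$ be the infimum of $\int\omega\,d|\pi|$ over representations $g(z)=\int e^{\mathrm i\xi\cdot z}d\pi(\xi)$ on $\mathbb S$. This norm dominates the uniform norm and is submultiplicative, also for dot products.

Expanding $t\chi(t)$ as a Fourier integral gives $\|w\cdot z\|_{\mathcal A}\le C|w|$. Integrating this over a representation of a vector function $H$ gives $\|z\cdot H\|_{\mathcal A}\le C\|H\|_{\mathcal A}$. Finally, if $\|d\|_{\mathcal A}\le\eta$, then by (5),

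$$
\|\sigma_\eta(u+d)\|_{\mathcal A}\le\int_{|\tau|\le2/\eta}|\hat\sigma_\eta(\tau)|\,\omega(\tau w)\,e^{|\tau|\eta}\,d\tau\le C_0\ell .\tag{7}
$$

**Lemma 3 (Multipliers).** *For $j\ge0$ and $j_+=\max(j,1)$,*

$$
\|\sigma_\eta^{(j)}(u)\,g\|_{\mathcal B}\le C^{j+1}\ell\,\eta^{-j_+}\|g\|_{\mathcal A}.
$$

*Proof.* It suffices to treat $g=e^{\mathrm i\xi\cdot z}$.

**Step 1: One frequency band.** Let $\hat\psi$ be supported in $\{1/2\le|\tau|\le2\}$ with $\|\hat\psi\|_{C^2}\le1$, and let $\lambda\ge1$. We claim that

$$
\|\psi(\lambda u)e^{\mathrm i\xi\cdot z}\|_{\mathcal B}\le C\langle\xi\rangle(\lambda+\langle\xi\rangle)^k.\tag{8}
$$

Write $\xi=|\xi|e$ with $|e|=1$, and set $G(y)=\chi(y)e^{\mathrm i|\xi|y}$. Then $G(e\cdot z)=e^{\mathrm i\xi\cdot z}$ on $\mathbb S$. Define

$$
\hat F_\theta(\tau)=|\tau|\hat\psi(\tau)\hat G(\theta\tau)=|\tau|\hat\psi(\tau)\hat\chi(\theta\tau-|\xi|).
$$

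Fourier inversion in the variable $\theta\tau$ gives

$$
\psi(\lambda u)\,G(e\cdot z)=\int_{\mathbb R}F_\theta(\lambda u+\theta\,e\cdot z)\,d\theta .
$$

We bound $F_\theta$ in two ways, using $\|F\|_{W^{k+1,1}}\le C\|\hat F\|_{C^2}$ for $\hat F$ supported in $[-2,2]$.

- For all $\theta$ we have $F_\theta(t)=\frac1{2\pi}\int G(y)\psi_1(t-\theta y)\,dy$, where $\hat\psi_1=|\tau|\hat\psi$. Hence $\|F_\theta\|_{W^{k+1,1}}\le C$.
- If $|\theta|\ge4\langle\xi\rangle$, then $|\theta\tau-|\xi||\ge|\theta|/4$ on the support of $\hat\psi$. Since $\hat\chi$ is a Schwartz function, $\|F_\theta\|_{W^{k+1,1}}\le C|\theta|^{-k-2}$.

By (4), the left side of (8) is at most $C\int(\lambda+|\theta|)^k\|F_\theta\|_{W^{k+1,1}}d\theta$. The two bounds give (8).

**Step 2: Sum the bands.** Decompose the Fourier transform of $\sigma_\eta^{(j)}$ using

$$
1=\chi(\tau)+\sum_{\lambda=2,4,8,\dots}\big[\chi(\tau/\lambda)-\chi(2\tau/\lambda)\big].
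$$

The first piece, multiplied by $g$, is a mixture of plane waves of frequency at most $|\xi|+2$ and total weight at most $C2^j$. By (4), its norm is at most $C^{j+1}\langle\xi\rangle^{k+1}\le C^{j+1}\eta^{-1}\omega(\xi)$.

Of the other pieces, only the $O(\ell)$ with $\lambda\le4/\eta$ are nonzero. By (5), each has the form $\lambda^{j-k}\psi(\lambda t)$, with $\hat\psi$ supported as in Step 1 and $\|\hat\psi\|_{C^2}\le C^{j+1}$. By (8), each contributes at most

$$
C^{j+1}\big(\lambda^j\langle\xi\rangle+\lambda^{j-k}\langle\xi\rangle^{k+1}\big).
$$

Since $j\le j_+$ and $j-k\le j_+-1$, this is at most $C^{j+1}\eta^{-j_+}\omega(\xi)$ after enlarging $C$. ∎

Let $h^\eta$ denote the branch $h$ with $\sigma$ replaced by $\sigma_\eta$.

**Lemma 4 (Merging).** *There is $c_0>0$ with the following property. If $h_1,\dots,h_r$ have total budget $s\le c_0\eta/\ell^2$, then the stack with branches $h_1^\eta,\dots,h_r^\eta$ equals $\mathcal N(z+H(z))$ on $\mathbb S$, for some $H$ with $\|H\|_{\mathcal B}\le Cs$.*

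*Proof.* **Step 1: Postpone the normalizations.** Set $H_0=0$, $\rho_l=|z+H_l|$, and

$$
H_l=H_{l-1}+\rho_{l-1}\,h_l^\eta(z_{l-1}).
$$

By induction, $z_l=(z+H_l)/\rho_l$. We take $H=H_r$.

**Step 2: Control the algebra norm.** We show by induction that $\|H_l\|_{\mathcal A}\le2C_0\ell\,(s_1+\dots+s_l)$. Suppose this holds for $l-1$, and write $\rho=\rho_{l-1}$. Then $\rho^2=1+2z\cdot H_{l-1}+H_{l-1}\cdot H_{l-1}$. A neuron of layer $l$ has pre-activation $u+d$, where

$$
d=(\rho^{-1}-1)\,w\cdot z+\rho^{-1}\,w\cdot H_{l-1}.
$$

The binomial series shows that $\|\rho^{\pm1}-1\|_{\mathcal A}$ and $\|d\|_{\mathcal A}$ are at most $\delta:=C\ell s$. For small $c_0$ we have $\delta\le\eta/\ell\le\eta$. Then (7) gives $\|\rho\,\sigma_\eta(u+d)\|_{\mathcal A}\le2C_0\ell$, which closes the induction.

**Step 3: Control the block norm.** Since $\sigma_\eta$ is entire,

$$
\rho\,\sigma_\eta(u+d)=\sigma_\eta(u)+(\rho-1)\sigma_\eta(u)+\sum_{j\ge1}\sigma_\eta^{(j)}(u)\frac{\rho\,d^j}{j!}.
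$$

By (6) and Lemma 3, its $\mathcal B$-norm is at most

$$
C+C\ell\,\frac\delta\eta+2\ell\sum_{j\ge1}\frac{C^{j+1}(\delta/\eta)^j}{j!}.
$$

This is bounded because $\ell\delta/\eta\le1$. Summing over the neurons, weighted by mass, gives $\|H\|_{\mathcal B}\le Cs$. ∎

## D Proof of Theorem 1

By the definition of $\mathcal H_\infty(S)$, it suffices to treat a finite stack $f^*$ with $0<s_l\le1/(10k)$. We may assume that $L$ exceeds a constant depending on $(k,S)$, since otherwise the identity map suffices. Set

$$
\eta=\frac{C_1\log^2L}{L},\qquad s_0=\frac{c_0\eta}{2\ell^2}\asymp\frac1L,
$$

where $C_1=C_1(k,S)$ is large enough that $5S/s_0+1\le L/2$.

**Step 1: Size of the remainder.** Let $V$ be the maximum of $\|(\sigma-\sigma_\eta)(w\cdot z_{l-1}+b)\|_\mu^2$ over the neurons of $f^*$. By (6), $V\le C\eta^{2k}$ for every $\mu$.

Under Assumption 3 we gain a factor $\eta$. For a block $T$ of budget $s\le1/(10k)$, the function $\rho=|z+h(z)|$ is at most $1+s$. Expanding $\rho^2$ shows that $\rho$ is $3ks$-Lipschitz on $\mathbb S$. From $z=\rho T(z)-h(z)$ we get

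$$
|T(z)-T(z')|\ge(1-5ks)|z-z'|.
$$

Thus each $z_l$ has an $e^{10kS}$-Lipschitz inverse on its image, and its law has density at most $De^{10kS(N-1)}$. By (2) and (6), $V\le C'\eta^{2k+1}$.

**Step 2: Sample the remainder.** Select layer $l$ independently with probability $p_l=\min(1,s_l/s_0)$, and set

$$
\tilde h_l=h_l^\eta+\frac{\mathbf 1\{l\text{ selected}\}}{p_l}\,(h_l-h_l^\eta).
$$

Then $\mathbb E\tilde h_l=h_l$. If $p_l=1$, then $\tilde h_l=h_l$. Otherwise $\|\tilde h_l\|_{\mathcal B}$ is at most $Cs_0$ when $l$ is selected and at most $Cs_l$ when it is not.

By Markov's inequality, with probability at least $1/2$ at most $2S/s_0$ layers are selected. On this event $\sum\|\tilde h_l\|_{\mathcal B}\le C_kS$, and every branch has norm at most $1/10$. Moreover,

$$
\mathbb E\|\xi_l\|_\mu^2\le(p_l^{-1}-1)s_l^2V\le s_0s_lV .
$$

Lemma 2 gives an outcome in this event with squared error at most $CV/L$. By Step 1, this is the first term of the theorem in both cases.

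**Step 3: Merge.** The unselected layers are smoothed and have $s_l<s_0$. They form at most $2S/s_0+1$ runs. Cut each run greedily into windows of budget in $[s_0,2s_0)$, followed by at most one smaller window. Lemma 4 replaces each window by one block without changing the function.

The result has at most $5S/s_0+1\le L/2$ blocks. Their $\mathcal B$-norms $t_l$ satisfy $t_l\le1/10$ and $t:=\sum t_l\le C_kS$, after enlarging $C_k$.

**Step 4: Make the width finite.** Replace branch $l$ by an unbiased average of $m_l=\lceil Pt_l/(2t)\rceil$ neurons drawn independently from its representing measure. This preserves the budget $t_l$ and uses at most $P/2+L/2\le P$ neurons. The variances sum to at most $\sum t_l^2/m_l\le2t^2/P$. A second application of Lemma 2 and the triangle inequality complete the proof. ∎

## E Construction of the Hard Target

The target has one component at each level $i\ge i_0$, where $i_0$ is large. At level $i$, set

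$$
n=2^i,\qquad K=i^6,\qquad J=i^4,\qquad \alpha=\frac1{n\,i^2},\qquad \eta=\frac1{n\,i^{4k+12}} .
$$

All $o(\cdot)$ terms refer to $i\to\infty$ and are uniform in the random choices below.

Write $t=z\cdot e_1$ and $y=z\cdot e_2$, and put $t_j=i^{-4}+jK\eta$. The *slab* of level $i$ is $\{t_0<t<t_n\}$. Its thickness is $nK\eta=i^{-4k-6}$, so different levels have disjoint slabs. The slab consists of $n$ *bands* $\{t_j<t<t_{j+1}\}$. Each band consists of $K$ open *cells* $I_{j,\kappa}=t_j+\kappa\eta+(0,\eta)$, with $0\le\kappa<K$.

Fix a spline $Q$, a finite linear combination of shifts of $\sigma$, such that $0\le Q\le1$, $Q=0$ outside $[1/4,3/4]$, and $Q=1$ on $[1/3,2/3]$. A difference of two integrated B-splines has these properties.

**Step 1: Random bends.** Draw $\kappa_{j,r}$ uniformly from $\{0,\dots,K-1\}$, independently over $0\le j<n$, $0\le r<J$ and all levels. Put

$$
g_j(y)=\sum_{r=0}^{J-1}\kappa_{j,r}\,Q(2Jy-r)\in[0,K-1].
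$$

The branch $-\eta g_j(y)e_1$ has budget at most $C\eta KJ^{k+1}=C\alpha$. Let $\Phi_j$ be the time-one flow of its tangential projection on $\mathbb S$. By Euler's method, $\Phi_j$ and $\Phi_j^{-1}$ belong to $\mathcal H_\infty(C\alpha)$. For large $i$ both are $2$-Lipschitz.

The flow moves points by at most $K\eta$ and satisfies $\dot t=-\eta g_j(y)(1-t^2)$. Along it, $g_j$ changes by $O(K^2J\eta)=o(1)$. Also $Ki^{-8}=o(1)$. Therefore, for $|t|\le2i^{-4}$,

$$
t(\Phi_j(z))=t-\eta g_j(y)+o(\eta).\tag{9}
$$

**Step 2: Bumps.** Let $W_j$ be the block with branch $\alpha\eta^kQ((t-t_j)/\eta)\,e_1$. Its budget is at most $C\alpha$. Set

$$
U_j=\Phi_j^{-1}\circ W_j\circ\Phi_j .
$$

Since $e_1$ is nearly tangent to $\mathbb S$ on the slab,

$$
|U_j(z)-z|\asymp\alpha\eta^k\,Q\big((t(\Phi_j(z))-t_j)/\eta\big).
$$

By (9), $U_j$ moves only points with $t-t_j-\eta g_j(y)\in[\eta/5,4\eta/5]$. All such points lie in band $j$. Since $U_j$ is injective, it maps that band into itself.

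Define $f^*$ to equal $U_j$ on band $j$ of each level, and the identity elsewhere. It is the uniform limit of finite compositions of the maps $U_j$. Their total budget is at most $C\sum_{i\ge i_0}i^{-2}\le S$ for large $i_0$. Hence $f^*\in\mathcal H_\infty(S)$. On the slab of level $i$ we have $|f^*(z)-z|\le\eta$.

**Step 3: Test curves.** For $\zeta\in[1/3,2/3]$ and a unit vector $\theta\in\mathbb R^{N-2}$, a *comb* is the family of $J$ curves

$$
\gamma_r(t)=\Big(t,\;y_r,\;\sqrt{1-t^2-y_r^2}\,\theta\Big),\qquad y_r=\frac{r+\zeta}{2J},\qquad t\in[t_0,t_n].
$$

In this region $\mu_0$ is comparable to $dt\,dy\,d\theta$. So for uniformly random $(\zeta,\theta)$ and any $F\ge0$,

$$
\mathbb E\sum_r\int F(\gamma_r(t))\,dt\le CJ\int_{\rm slab}F\,d\mu_0 .\tag{10}
$$

A *site* is a pair $(r,I_{j,\kappa})$. It is *occupied* if $\kappa=\kappa_{j,r}$. Exactly $nJ$ of the $nKJ$ sites are occupied, and this set is the same for every comb. By (9), on an occupied site the function $B(t)=f^*(\gamma_r(t))-\gamma_r(t)$ satisfies

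$$
B=0\ \text{ on the first fifth of the cell},\qquad |B|\ge c\alpha\eta^k\ \text{ on its middle fifth}.\tag{11}
$$

## F Proof of Theorem 2

Fix positive integers $S'$ and $N'\ge N$, with $N'=N$ if $k=1$. Constants may depend on $(k,N,N',S')$, and $i$ is taken large.

A *competitor* is a map $f=Az_L$, where $\|A\|\le S'$ and $z_L$ is the output of a stack of budget at most $S'$ and depth $L=\lfloor n/i^{14}\rfloor$, with stream dimension $N'$. Shallower stacks are included by adding zero branches. By adding a neuron with $w=0$ and $b=-1$, we may assume that the total mass is exactly $S'$.

From now on, $u=w\cdot z_{l-1}+b$ denotes the pre-activation of a neuron as a function of the input. Along every test curve, all pre-activations are $A_0$-Lipschitz for a constant $A_0\ge1$. Primes denote derivatives along the curve.

### F.1 Hidden states have short descriptions

**Lemma 5.** *There is a set $\mathcal Z$ of arrays, independent of the $\kappa_{j,r}$, with $\log|\mathcal Z|=o(n)$ and the following property. For every competitor and every test curve, some element of $\mathcal Z$ gives all of $z_0,\dots,z_L$ at all cell endpoints to within $\eta/i^4$.*

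*Proof.* **Step 1: Bound the variation.** Let $\|g\|_*=\sup|g|+\sup|g'|+\operatorname{Var}(g')$, where $\operatorname{Var}$ is total variation on $[t_0,t_n]$.

Write $u=u_1-u_2$, where $u_1,u_2$ are convex with slopes bounded by $\sup|u'|+\operatorname{Var}(u')$. Then $\max(u,0)=\max(u_1,u_2)-u_2$ is a difference of convex functions with the same slope bound. Hence $\|\sigma(u)\|_*\le C(1+\operatorname{Var}(u'))$.

With $a=h_l(z_{l-1})$, the increment $z_l-z_{l-1}$ has derivative $\Gamma_zz_{l-1}'+\Gamma_aa'$. Along the curve, $\Gamma_z$ and its derivative are $O(s_l)$, while $\Gamma_a$ and its derivative are $O(1)$. Therefore

$$
\|z_l-z_{l-1}\|_*\le Cs_l\big(1+\operatorname{Var}(z_{l-1}')\big).
$$

Grönwall's inequality gives $\|z_l-z_{l-1}\|_*\le Cs_l$. Count $z_0$ as one more increment. The $L+1$ increments then have total norm at most $C$.

**Step 2: Encode dyadic sums.** Each $z_l$ is a sum of at most $i$ dyadic sums of consecutive increments. It suffices to encode each dyadic sum to accuracy $\eta/i^5$.

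Suppose such a sum has norm $\nu$. Cut $[t_0,t_n]$ into at most $2p$ intervals, each of length at most $nK\eta/p$, in whose interiors its derivative has variation at most $\nu/p$. Affine interpolation then has error at most $\nu nK\eta/p^2$. So $O(1+\sqrt{\nu n i^{11}})$ pieces give half the required error.

There are at most $(L+1)2^{-e}$ dyadic sums of length $2^e$, and their norms add up to at most $C$. By Cauchy–Schwarz and summation over $e$, the total number of pieces is at most

$$
C\big(L+\sqrt{Ln\,i^{11}}\big)\le Cn\,i^{-3/2}.
$$

A piece is specified by its dyadic sum, the range of cell endpoints it contains, and its rounded affine coefficients. This takes $O(i)$ bits. The total is $O(n\,i^{-1/2})$ bits. ∎

### F.2 Reproducing a bump requires switching neurons

For an occupied site $(r,I)$ on a comb, define

$$
X(r,I)=\sum_{\substack{\text{neurons for which}\\ u\circ\gamma_r\text{ has a zero in }I}}|v|\,\Big(\frac{\sup_I|u\circ\gamma_r|}{\eta}\Big)^k .
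$$

**Lemma 6.** *There are $c_1,c_2>0$ such that $\int_I|f-f^*|(\gamma_r(t))\,dt\le c_1\alpha\eta^{k+1}$ implies $X(r,I)\ge c_2\alpha$.*

*Proof.* Form an auxiliary network $\bar f$ with the same readout. For each neuron that is positive throughout $I$, replace $\sigma(t)$ by $\chi(t)t^k$. Delete all other neurons. Propagate the state by $z\mapsto z+\Gamma(z,\bar h_l(z))$.

On the original trajectories, $\bar h_l$ and $h_l$ differ only through neurons with a zero in $I$. Lemma 1 therefore gives $|f-\bar f|\le C\eta^kX$ on the site.

Each map $z\mapsto\Gamma(z,\bar h_l(z))$ has $C^{k+1}$ norm at most $Cs_l$. The chain rule and Grönwall's inequality, applied to one order of derivative at a time, bound the first $k+1$ derivatives of $\bar f\circ\gamma_r$. Thus $\bar f\circ\gamma_r-\gamma_r$ is within $C\eta^{k+1}$ of a vector polynomial $\pi$ of degree at most $k$ on $I$. It follows that

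$$
\int_I|B-\pi|\le\eta^{k+1}(c_1\alpha+CX+C\eta).
$$

By equivalence of norms on polynomials, $\int_I|\pi|$ is at most $C$ times the integral of $|\pi|$ over the first fifth of $I$. There $B=0$. Using (11),

$$
c\alpha\eta^{k+1}\le\int_I|B|\le C\int_I|B-\pi| .
$$

Since $\eta=o(\alpha)$, the claim follows for small $c_1$. ∎

### F.3 Neurons point to few sites

Given a competitor and a comb, choose an approximating element of $\mathcal Z$ for each curve. Round each $w$ and $b$ to a fixed grid, with error at most $\eta/i^4$. This yields values $\tilde u$ at the cell endpoints with $|\tilde u-u|\le4\eta/i^4$.

A neuron *flags* the site $(r,(t,t+\eta))$ if, on curve $r$,

- $|\tilde u(t)|\le2A_0\eta$, and
- when $k\ge2$, also $|\tilde u(t+\eta)-\tilde u(t)|\ge\eta/i^3$.

A neuron with a zero in the cell satisfies the first condition. On a site that it flags, a neuron has $|u|\le4A_0\eta$ throughout.

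**Lemma 7.** *There is $c_3>0$ such that, if $\|f-f^*\|_{L^1(\mu_0)}\le c_3n\alpha\eta^{k+1}$, some comb has both of the following properties.*

1. *At least $3nJ/4$ occupied sites are each flagged by neurons of total mass at least $c\alpha$.*
2. *$\sum_{\rm neurons}|v|\cdot\#\{\text{sites flagged by the neuron}\}\le Ci^3J$.*

*Proof.* Take $c_3$ small. By (10) and Markov's inequality, a random comb has the following property with probability at least $2/3$: the hypothesis of Lemma 6 holds at $7nJ/8$ or more occupied sites. Call such a comb *accurate*.

**Case $k=1$.** Every neuron counted in $X(r,I)$ flags that site and has $\sup_I|u|\le A_0\eta$. So property 1 holds on every accurate comb.

For property 2, we show that every neuron satisfies

$$
\mu_0\{z\in\text{slab}:|u(z)|\le4A_0\eta\}\le C\eta .\tag{12}
$$

Since $\|f-f^*\|_{L^1}\le\eta^2$, the set where $|f-f^*|>\eta$ has measure at most $\eta$. At every other point of the slab, $|f(z)-z|\le2\eta$.

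Write $f=F\circ z_{l-1}$, where $F$ is the Lipschitz map formed by the remaining layers and the readout. By (2) and a packing argument, the set $\{z'\in\mathbb S:|w\cdot z'+b|\le4A_0\eta\}$ is covered by $C\eta^{2-N}$ balls of radius $\eta$. The remaining points in (12) lie within $2\eta$ of its image under $F$. They are therefore covered by $C\eta^{2-N}$ balls of radius $C\eta$, each of $\mu_0$-measure $O(\eta^{N-1})$. This proves (12).

By (10) and (12), the number of cells on which a given neuron has $|u|\le4A_0\eta$ throughout, summed over the curves of a random comb, has mean at most $CJ$. By Markov's inequality, property 2 holds with probability at least $2/3$. Hence it holds on some accurate comb.

**Case $k\ge2$.** Take any accurate comb. Now $\sigma'$ is Lipschitz on $[-1,1]$. Step 1 of Lemma 5, with $\sup|g''|$ in place of $\operatorname{Var}(g')$, gives $|u''|\le C$ almost everywhere. So $u'$ varies by at most $CnK\eta=o(i^{-3})$ along a whole curve.

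If a neuron flags a site, then $|u'|\ge i^{-3}/2$ on that whole curve, and $u'$ has constant sign. The neuron therefore flags at most $Ci^3$ sites on that curve. This proves property 2.

If a neuron has a zero in $I$ but does not flag the site, then $|u'|\le2i^{-3}$ on the curve. Hence

$$
\big(\sup_I|u|/\eta\big)^k\le2i^{-3}\sup_I|u'| .
$$

List the occupied cells $I_1,I_2,\dots$ of this curve that contain a zero of $u$, and choose zeros $x_1<x_2<\cdots$ in them. By Rolle's theorem, $\sup_{I_p}|u'|\le C(x_{p+1}-x_p+\eta)$ for all but the last cell. Thus $\sum_p\sup_{I_p}|u'|\le C$.

Summing over neurons and curves, the non-flagging neurons contribute at most $Ci^{-3}J$ to $\sum X(r,I)$. Their contribution exceeds $c_2\alpha/2$ at no more than $CnJ/i$ sites. Lemma 6 and the bound $\sup_I|u|\le A_0\eta$ now give property 1. ∎

### F.4 Counting

**Step 1: Sample a few neurons.** Suppose some competitor satisfies the hypothesis of Lemma 7, and take the comb it provides. Draw $q=\lceil C/\alpha\rceil=O(ni^2)$ neurons independently, each with probability $|v|/S'$. Let $E$ be the set of sites that they flag.

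For large $C$, each site in property 1 is missed with probability at most $1/100$. By property 2, $\mathbb E|E|\le Cqi^3J$. Two applications of Markov's inequality give a sample for which

$$
|E|\le C_2\,nJ\,i^5\qquad\text{and}\qquad E\text{ contains at least }nJ/2\text{ occupied sites}.\tag{13}
$$

**Step 2: Count the possible sets.** The set $E$ is determined by $J$ elements of $\mathcal Z$ and by $q$ rounded neurons with their layer indices. Each such neuron takes $O(i)$ bits. So $E$ belongs to a family that does not depend on the $\kappa_{j,r}$ and whose size has logarithm

$$
J\cdot o(n)+O(ni^3)=o(nJ).
$$

**Step 3: Use the randomness of the target.** Fix a member $E$ of this family with $|E|\le C_2nJi^5$. The number of occupied sites in $E$ is a sum of $nJ$ independent indicators, with mean $|E|/K\le C_2nJ/i$. By Chernoff's bound, it reaches $nJ/2$ with probability at most $(2eC_2/i)^{nJ/2}$. By a union bound, some member of the family satisfies (13) with probability at most $e^{-nJ}$ for large $i$.

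**Step 4: Fix one target.** Apply the Borel–Cantelli lemma for each of the countably many pairs $(S',N')$. Almost every $f^*$ has the following property. For each pair and all large $i$, every competitor of depth at most $2^i/i^{14}$ satisfies

$$
\|f-f^*\|_{L^1(\mu_0)}>c_3\,i^{-2}\big(2^{-i}i^{-4k-12}\big)^{k+1}.
$$

Fix such an $f^*$. For large $L$, choose $i$ with $L\le2^i/i^{14}\le2L$. Then $i\asymp\log L$, and the stated bound follows. The remaining values of $L$ are covered by decreasing $c$, since the classes increase with $L$. ∎

## G Proofs of Theorem 3, Proposition 1, and Corollary 1

**Covering numbers.** Empty blocks can be dropped, so there are at most $P^P$ assignments of neurons to layers. For a fixed assignment, Lemma 1 shows that moving each parameter vector by $\varepsilon$ changes the output by at most $CP\varepsilon$. Hence, for $\varepsilon\le1$ and $P\ge2$, the class $\mathcal H(L,P,S')$ contains a uniform $\varepsilon$-net $\mathcal G$ with

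$$
\log|\mathcal G|\le C(k,S')\,NP\log(P/\varepsilon).\tag{14}
$$

**Proof of Theorem 3.** Take $\varepsilon=1/M$. For $g\in\mathcal G$, the variable $|g(z)-Y|^2-|f^*(z)-Y|^2$ has mean $\|g-f^*\|_\mu^2$ and absolute value at most $6|g(z)-f^*(z)|$. It is therefore bounded, and its variance is at most $36$ times its mean.

By Bernstein's inequality, with probability at least $1-e^{-x}$, the empirical means for all $g\in\mathcal G$ differ from their expectations by at most

$$
\tfrac12\|g-f^*\|_\mu^2+C\,\frac{\log(2|\mathcal G|)+x}{M}.
$$

Apply this to net points near $\hat f$ and near the network $f$ of Theorem 1. Near-optimality of $\hat f$ gives

$$
\|\hat f-f^*\|_\mu^2\le3\|f-f^*\|_\mu^2+C\,\frac{\log(2|\mathcal G|)+x}{M}.
$$

Integrate over $x$, and use (14) and Theorem 1. ∎

**Proof of Proposition 1.** This is the standard entropy argument, as in [13]. Parametrize a patch of $\mathbb S$ by its first $N-1$ coordinates $x\in[0,\varrho]^{N-1}$, where $\varrho=1/(2\sqrt N)$. For an integer $\Lambda$, consider the branches

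$$
\epsilon\sum_{\xi\in\{1,\dots,\Lambda\}^{N-1}}\pm\cos(2\pi\xi\cdot x/\varrho)\,e_1,\qquad \epsilon=c\Lambda^{-(N+k)}.
$$

By (4), for small $c$ the corresponding blocks lie in $\mathcal H_\infty(S)$. On the patch, $a\mapsto\mathcal N(z+ae_1)$ is uniformly bi-Lipschitz for $|a|\le1/10$.

Orthogonality and the Varshamov–Gilbert bound give $\exp(c\Lambda^{N-1})$ such blocks with pairwise squared distances at least $c\Lambda^{-(N-1)-(2k+2)}$. Take $\Lambda^{N-1}\asymp P\log P$ with a large constant. By (14), these blocks outnumber a net of radius one tenth of their separation. So one of them is at least one quarter of that separation away from the whole class. ∎

**Proof of Corollary 1.** The statements for $\sigma$ follow from Theorems 1–3. Let $\varphi$ be softplus, GELU or SiLU. Then $\varphi(t)-\max(t,0)$ and $\varphi'$ are bounded, and $\varphi''\in L^1(\mathbb R)$.

First, $\varphi(\lambda t)/\lambda\to\max(t,0)$ uniformly as $\lambda\to\infty$. So every ReLU neuron is a uniform limit of single $\varphi$-neurons of at most twice its cost.

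Second, (3) with $k=1$ gives $\|\varphi(w\cdot z+b)\|_{\mathcal B}\le C(1+|w|+|b|)$. By discretizing the representing measure, every $\varphi$-branch is a uniform limit of ReLU branches of at most $C$ times its cost.

Both approximations preserve the depth and, when fine enough, the strict inequality in Assumption 1. By Lemma 1, the first transfers Theorem 1 to $\varphi$ and the second transfers Theorem 2. ∎
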